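# Regrettable Per-Weight Step Sizes Minimize Every Nearly Separable Convex Loss at a Linear Rate

Claude

*Autonomous unpublished manuscript*

## Abstract

Methods in the delta-bar-delta family give each weight its own step size and let that step size change during training. Their existing linear convergence guarantees compare them with one fixed diagonal preconditioner on a smooth loss. We prove a guarantee that needs neither smoothness nor a fixed preconditioner.

Call a convex loss $\kappa$-separable if its optimality gap is within a factor $\kappa$ of some sum of one-dimensional convex functions. These functions are unknown and may have kinks, flat parts and steep walls. We give a deterministic per-weight rule that minimizes every such loss with $\widetilde O(\kappa^2)$ subgradients. The dimension, Lipschitz constant, radius and accuracy enter only through logarithms. This is optimal up to logarithmic factors among all randomized first-order methods.

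The rule uses no function values and also handles mini-batch noise. It competes with every separable mirror map without knowing the map. As a further consequence, a smooth convex function plus a separable nonsmooth convex term can be minimized at Nesterov's rate, up to logarithms, from subgradients of the sum alone.

## 1 Introduction

The delta-bar-delta algorithm [Jac88] rests on two principles: each weight should have its own learning rate, and each rate should vary over time. Song and Yang [SY23] add the option of withdrawing an adjustment when the next gradient contradicts it, which they call a *regrettable* update. Their convergence analysis keeps each rate within a constant factor of its initial value. It therefore leaves open how much these principles can gain.

The first principle has a precise benchmark. Suppose that $D/\kappa\preceq\nabla^2f\preceq D$ for an unknown diagonal matrix $D$. Multidimensional backtracking then needs $O(\sqrt d\,\kappa\log(1/\epsilon))$ accepted steps [KPSH23], and online scaling reaches the rate $\kappa\log(1/\epsilon)$ asymptotically [GCYU24].

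This benchmark says little about the second principle, because its ideal rates never change. If one weight moves from a flat region to a sharp one, every fixed $D$ has a large $\kappa$. If the loss has a kink, no $D$ exists.

A separable loss $\sum_i\varphi_i(x_i)$ is easy even with these features, since all weights can run bisection at once. But bisection relies on every partial derivative having the correct sign, and an arbitrarily weak coupling destroys that property. This suggests the following question.

> *Can per-weight step sizes give linear convergence, with no polynomial dependence on the dimension, on every convex loss that is only approximately separable?*

We show that they can. Write $f^*=f(u)$ for the minimum of $f$. We call $f$ **$\kappa$-separable** if there are convex functions $\varphi_i\ge0$ with $\varphi_i(u_i)=0$ such that

$$
\frac1\kappa\sum_{i=1}^d\varphi_i(x_i)\;\le\; f(x)-f^*\;\le\;\sum_{i=1}^d\varphi_i(x_i)\qquad\text{for all }x. \tag{1}
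$$

This is a condition on function values only. The algorithm is not given the functions $\varphi_i$.

### 1.1 Contributions and Results

- We propose the Ledger Delta-Bar-Delta (LDBD) algorithm. Each weight records the gradient evidence for its moves and withdraws a move once later gradients cancel that evidence.
- We prove that it converges linearly on every $\kappa$-separable loss, and that its dependence on $\kappa$ is optimal up to logarithms.
- We extend the guarantee to mini-batch gradients and to a class of nonconvex losses.
- We show that a separable nonsmooth term hidden inside a black-box loss costs only logarithmic factors.

**Theorem 1.1** (Main result, informal version of Theorems C.1 and D.1). *Let $f$ be convex and $\kappa$-separable on $[-R,R]^d$, with all slopes bounded by $G$. Let $\widetilde O$ and $\widetilde\Omega$ hide powers of $\log(d\kappa GR/\epsilon)$ and $\log d$.*

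- ***Linear convergence.*** *LDBD finds $\widehat x$ with $f(\widehat x)-f^*\le\epsilon$ using $\widetilde O(\kappa^2)$ subgradients and $O(d)$ operations per subgradient.*
- ***Optimality.*** *Every randomized first-order method needs $\widetilde\Omega(\min\{\kappa^2,d\})$ queries in the worst case.*

Cutting-plane methods use $\widetilde O(d)$ queries [NY83]. The complexity of the class is therefore $\widetilde\Theta(\min\{\kappa^2,d\})$.

Per-weight treatment is necessary. A method with scalar learning rates and momentum stays in the span of its gradients. Such methods need a number of steps polynomial in $1/\epsilon$ even for $\kappa=1$, because the classical hard quadratic [NY83] becomes separable after a rotation.

## 2 Related Work

**Per-Weight Learning Rates.** Rprop [RB93] enlarges steps geometrically and takes back a step after a sign change. AdaGrad [DHS11] has per-weight regret bounds. The closest linear rates are those of [KPSH23, GCYU24], with a stochastic extension in [ZGYU26]. They compete with a fixed preconditioner on smooth losses. The same fixed-metric class is considered in [TPKO26] with $f^*$ known. For quadratics, [JLM+23] computes near-optimal diagonal preconditioners. Condition (1) with a Euclidean quadratic is among the condition numbers studied in [GGGM21]. We know of no earlier linear rate under (1) that avoids a polynomial dependence on $d$, even for $\kappa=2$.

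**Mirror Maps and Nonsmooth Losses.** Mirror descent converges linearly under relative smoothness and relative strong convexity, provided the mirror map is known [BBT17, LFN18]. Accelerated composite methods need the proximal operator of the nonsmooth term [BT09]. Gradient sliding uses separate oracles for the two terms and polynomially many subgradients [Lan16]. Davis and Jiang [DJ22] obtain a local nearly linear rate for structured nonsmooth functions. In one dimension, noisy bisection adapts to the shape of the loss [ZCDL16].

**Online Learning.** Our algorithm borrows two ideas. Keeping signed balances on a grid and playing where their sign changes comes from calibrated forecasting [Fos99]. Measuring evidence by gradient times displacement comes from coin betting [OP16]. Ordinary regret bounds must pay for the largest gradient [CB17, Cut19], which is too costly at a steep wall. Our main technical result, Lemma B.1, bounds a different quantity and pays only a logarithm for that gradient. Our lower bound adapts the classical maximum-of-linear-functions construction [NY83].

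## 3 Preliminary

### 3.1 Notations

The domain is $\mathcal X=[-R,R]^d$. We write $\varphi(x)=\sum_i\varphi_i(x_i)$. For a positive diagonal matrix $D$, we write $\|x\|_D^2=\langle x,Dx\rangle$. The point of an interval $I$ nearest to $z$ is $\mathrm{clip}_I(z)$.

### 3.2 Problem Setup

Throughout, $u\in\mathcal X$ and $\kappa\ge1$. Each $\varphi_i:[-R,R]\to[0,\infty)$ is convex and $G$-Lipschitz, with $\varphi_i(u_i)=0$. Noise is described by levels $\sigma_i\in[0,G]$, and we put

$$
\psi_i(t)=\varphi_i(t)+\sigma_i|t-u_i|,\qquad \psi(x)=\sum_i\psi_i(x_i).
$$

One assumption covers all the gradient oracles that we consider.

**Assumption 3.1.** There is a convex function $F\ge\varphi/\kappa$ on $\mathcal X$ with the following property. The reply $g$ to a query $x$ satisfies $\|g\|_\infty\le G$ and, conditionally on the past,

$$
\mathbb E\Big[\min_{y\in\mathcal X}\big\{\langle g,x-y\rangle+\psi(y)\big\}\Big]\ge F(x). \tag{2}
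$$

For exact subgradients of a $\kappa$-separable convex loss, take $F=f-f^*$ and $\sigma=0$. Then (2) holds because

$$
\langle g,x-y\rangle+\varphi(y)\ge (f(x)-f(y))+(f(y)-f^*).
$$

Lemma A.2 treats additive noise, mini-batches and nonconvex losses.

## 4 Ledger Delta-Bar-Delta Algorithm

The minimum in (2) splits over the coordinates. It is therefore enough to control one weight against an arbitrary sequence of gradients. We do this with three mechanisms.

1. On ground it has already explored, a weight moves on a grid. It crosses a cell only when the evidence stored in that cell favors crossing. A heavily used cell is split, which reduces the local step size.
2. At the edge of the grid, the weight starts a *run* of growing steps. The latest step is provisional and is withdrawn if the evidence of the run is used up.
3. Provisional steps are taken only between *phases*. Within a phase, gradients count very little at first and then geometrically more. This warm-up makes a withdrawn step cheap, even when it hit a steep wall.

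### 4.1 Definitions and Algorithm

**Definition 4.1** (Parameters). Given integers $n,\Lambda\ge2$, let

$$
N=n\Lambda,\qquad J=\lceil\log_2(N+1)\rceil,\qquad \rho=2Re^{-\Lambda},\qquad w_s=(1-1/n)^{N-s}.
$$

An *epoch* has $N$ phases of $N$ steps. Step $s$ of a phase has *mass* $w_s$.

**Definition 4.2** (State of a weight). An epoch has an anchor $c\in[-R+\rho,R-\rho]^d$. Weight $i$ stores its displacement $z=x_i-c_i$, which lies in $I=[-R-c_i,R-c_i]$. It also stores a finite grid $P\subset I$.

A *cell* is an interval between consecutive grid points. The cell $[-\rho,\rho]$ is *central*. Any other cell, with endpoints $y$ and $y'$, has *length* $|\ln(y'/y)|$, and it is *long* if this length exceeds $1/n$. Every cell has a *balance* and an *age*, both zero when the cell is created. An active run has a balance $b$ and a counter $j$.

**Algorithm 1** (One epoch, for one weight).

```
P ← {−ρ, ρ};  z ← ρ;  no run is active
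for each of the N phases:
    for s = 1, ..., N:
        receive this weight's gradient entry g;  q ← −w_s · g · |z|
        if a run is active:
            b ← b + q;  q ← 0
            if b·z ≤ 0:
                end the run
                if z ∈ P:  q ← b
                else:      z ← nearest point of P            (withdraw)
        if q ≠ 0:
            C ← the cell next to z in the direction sign(q)
            if there is no such cell:
                start a run with b ← q, j ← 0
            else:
                balance(C) ← balance(C) + q;  age(C) ← age(C) + w_s
                if balance(C)·q > 0:  z ← the other endpoint of C
                if C is long and age(C) ≥ n:
                    replace C by two new cells of equal length
    if a run is active:
        P ← P ∪ {z}                                          (accept)
        z ← clip_I(z · exp(2^j / n));  j ← j + 1             (advance)
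```

All weights run Algorithm 1 together, so each step uses one gradient, at $x=c+z$. The output $\overline x$ of the epoch is the average of the query points, weighted by mass.

**LDBD** performs $\Lambda$ epochs. The first anchor is $0$. Each later anchor is the previous output, clipped coordinatewise to $[-R+\rho,R-\rho]$. The result $\widehat x$ is the last output. In total, LDBD uses $T=n^2\Lambda^3$ gradients and stores $O(N)$ numbers per weight.

### 4.2 Single-Weight Guarantee

For a one-dimensional convex function $\phi$ with minimum zero, define

$$
\ell_t=\min_{y\in I}\{g_t(z_t-y)+\phi(y)\}.
$$

This is the height at $z_t$ of the highest line of slope $g_t$ that lies below $\phi$.

**Lemma 4.3** (Informal version of Lemma B.1). *For every gradient sequence and every $\phi$, the average of $\ell_t$ over an epoch is at most*

$$
O(J/n)\cdot\big(\phi(0)+\text{average of }\phi(z_t)\big),
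$$

*up to an error exponentially small in $\Lambda$.*

### 4.3 Minimizing Guarantee

Sum Lemma 4.3 over the weights and compare with (2). For $n$ of order $\kappa J$, each epoch then reduces the error by a constant factor. Noise enters through

$$
\mathcal N(\lambda)=\sum_{i=1}^d\max_{|t|\le R}\big\{\lambda\sigma_i|t-u_i|-\varphi_i(t)\big\}.
$$

**Theorem 4.4** (Informal version of Theorem C.1). *Under Assumption 3.1, for any budget $T$ above a threshold $\widetilde O(\kappa^2)$, LDBD gives*

$$
\mathbb E F(\widehat x)\le\epsilon+\frac{\mathcal N(\lambda)}{2\kappa},\qquad \lambda=\widetilde O(\kappa/\sqrt T),
$$

*where the last $\widetilde O$ also hides $\log T$.*

The parameters depend only on $R$, the budget and the precision $\Lambda$. They do not depend on $\varphi$ or $\sigma$.

For $\varphi_i(t)=D_i(t-u_i)^2/2$, the noise term is $\widetilde O\big(\sum_i\sigma_i^2/(\mu_iT)\big)$ with $\mu_i=D_i/\kappa$. This is the usual statistical rate of SGD with tuned per-weight learning rates. For $\varphi_i(t)=D_i|t-u_i|$, the noise term vanishes once $\lambda\sigma_i\le D_i$ for all $i$.

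## 5 Consequences

### 5.1 Competing with Every Separable Mirror Map

Mirror descent with $h(x)=\sum_ih_i(x_i)$ gives weight $i$ the position-dependent learning rate $1/h_i''(x_i)$, to first order. If $h-f$ and $f-h/\kappa$ are convex, it needs $O(\kappa\log(1/\epsilon))$ steps [LFN18].

By Lemma A.1, such an $f$ is $\kappa$-separable. LDBD therefore needs $\widetilde O(\kappa^2)$ steps without being given $h$. Adding a separable convex term to $f$ does not change $\kappa$.

### 5.2 Acceleration Without a Proximal Operator

**Corollary 5.1** (Informal version of Corollary C.2). *Let $f=p+r$, where $p$ is convex and $L$-smooth and $r$ is convex and separable. Suppose a minimizer has Euclidean norm at most $R_2$. Then $\widetilde O(1+\sqrt{LR_2^2/\epsilon})$ subgradients of $f$ suffice for accuracy $\epsilon$.*

The algorithm never sees $p$ and $r$ separately. For example, it minimizes a black-box Lasso objective at the rate of the accelerated proximal gradient method, up to logarithms.

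## 6 Conclusion

Approximate separability of the loss values is enough for per-weight step sizes to converge linearly, and the worst-case cost in high dimension is $\widetilde\Theta(\kappa^2)$. The lower bound uses nonsmooth losses, so we do not claim that the exponent $2$ is optimal on smooth subclasses. Our results are theoretical, and we have not optimized constants or logarithms.

# Appendix

**Roadmap.** Appendix A verifies our assumptions in the settings mentioned above. Appendix B proves the single-weight guarantee. Appendix C proves the main result and Corollary 5.1. Appendix D proves the lower bound.

## A Preliminary

**Lemma A.1.** *Let $f=p+\sum_ir_i(x_i)$ on $\mathcal X$, where $p$ is differentiable and each $r_i$ is convex and continuous. Let $h=\sum_ih_i(x_i)$ be convex and differentiable. If $h-p$ and $p-h/\kappa$ are convex, then $f$ is $\kappa$-separable.*

*Proof.* Let $u$ minimize $f$. Write $B_p(x)=p(x)-p(u)-\langle\nabla p(u),x-u\rangle$, and define $B_h$ in the same way. The hypotheses give $B_h/\kappa\le B_p\le B_h$. Let

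$$
e_i(t)=r_i(t)-r_i(u_i)+\partial_ip(u)(t-u_i).
$$

Each $e_i$ is convex, and it is nonnegative by optimality of $u$ in coordinate $i$. Since $f-f^*=B_p+\sum_ie_i$, condition (1) holds with $\varphi=B_h+\sum_ie_i$. ∎

**Lemma A.2.** *In each of the following cases, (2) holds for a convex $F\ge\varphi/\kappa$. In Parts 1 and 2, $f$ is convex and satisfies (1), and $F=f-f^*$.*

- ***Part 1** (additive noise). The reply is a subgradient of $f$ plus a conditionally centered vector $\zeta$ with $|\zeta_i|\le\sigma_i$.*
- ***Part 2** (mini-batches). We have $f=\mathbb Ef_\xi$, and the reply is a subgradient of a freshly sampled convex $f_\xi$. Every sample satisfies $f_\xi(y)-f_\xi(u)\le\psi(y)$ on $\mathcal X$.*
- ***Part 3** (nonconvex losses). We have $\varphi(x)=\frac12\|x-u\|_D^2$ and $F=\varphi/\kappa$. The reply $g=\nabla f(x)$ satisfies the regularity condition of [CLS15] in the unknown diagonal metric $D$:*
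$$
\langle g,x-u\rangle\ge\tfrac12\|g\|_{D^{-1}}^2+\tfrac1{2\kappa}\|x-u\|_D^2 .
$$

*Proof.* In Part 1, we have $\langle\zeta,u-y\rangle+\sum_i\sigma_i|y_i-u_i|\ge0$. The minimum in (2) is therefore at least $f(x)-f^*+\langle\zeta,x-u\rangle$, whose expectation is $F(x)$.

In Part 2, convexity gives $\langle g,x-y\rangle+\psi(y)\ge f_\xi(x)-f_\xi(u)$, whose expectation is $F(x)$.

In Part 3, minimizing over all $y\in\mathbb R^d$ gives $\langle g,x-u\rangle-\frac12\|g\|_{D^{-1}}^2\ge F(x)$. ∎

## B Single-Weight Guarantee

Index the steps of an epoch by $t$. Let $z_t$, $g_t$ and $w_t$ be the queried displacement, the reply and the mass of step $t$. Put $W=\sum_tw_t$ and $\operatorname{avg}a_t=W^{-1}\sum_tw_ta_t$.

**Lemma B.1** (Formal version of Lemma 4.3). *Let $|g_t|\le G$ for all $t$. For every convex $G$-Lipschitz function $\phi$ on $I$ with minimum zero, Algorithm 1 satisfies*

$$
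\operatorname{avg}\ell_t\le\frac{22J}{n}\big(\phi(0)+\operatorname{avg}\phi(z_t)\big)+6J\rho G .
$$

The proof occupies the rest of this appendix. Let $v$ minimize $\phi$, and put

$$
a=\phi(0),\qquad S=\sum_tw_t\phi(z_t).
$$

Choosing $y=v$, $y=0$ and $y=z_t$ in the definition of $\ell_t$ gives

$$
\ell_t\le g_t(z_t-v),\qquad \ell_t\le g_tz_t+a,\qquad \ell_t\le\phi(z_t). \tag{3}
$$

Within a phase we have $w_s-w_{s-1}=w_s/n$. Hence

$$
w_s=w_0+\frac1n\sum_{r=1}^sw_r,\qquad w_0\le e^{-\Lambda},\qquad w_N=1. \tag{4}
$$

In particular, each phase has total mass in $[n/2,n]$, so $Nn/2\le W\le Nn$.

Every position satisfies $\rho\le|z|\le2R=\rho e^\Lambda$. Noncentral cells with disjoint interiors therefore have total length at most $2\Lambda$.

A cell created by an *accept* operation is a *root* and has generation $0$. A split produces two cells of the next generation. Cells of one generation have disjoint interiors. A cell of generation $k$ has length at most $\Lambda2^{-k}$, so long cells occur only in generations $0,\dots,J-1$.

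### B.1 Pairing the Evidence

Steps with $g_t=0$ have $\ell_t=0$, and we ignore them. We cut every other step into *pieces* by dividing its mass. A piece of step $t$ with mass $\omega$ has

$$
\text{position } z_t,\qquad \text{amount } -\omega g_t|z_t|,\qquad \text{cost } \omega\ell_t .
$$

The piece is *outward* if $g_tz_t<0$ and *inward* otherwise.

Each cell and each run is an account. When an amount enters an account whose balance has the opposite sign, we cut and pair old and new pieces with opposite amounts, as far as possible. The balance is then the total amount of the unpaired pieces, and these all have the same sign. When a run ends at a grid point, the unpaired part of its last step enters a cell, exactly as in the algorithm.

**Lemma B.2.** *Every pair outside the central cell consists of an outward piece at some $y$ and an inward piece at some $y'$, with $y'/y\ge1$. The pieces that are never paired are of three kinds:*

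1. *at most one piece for each cell ever created, located at an endpoint of that cell;*
2. *at most one piece of each step that causes a withdrawal;*
3. *outward pieces of the run, if any, that is active at the end of the epoch.*

*Proof.* A piece enters a cell only from the endpoint at which its amount points into the cell. In a noncentral cell, outward pieces thus enter at the inner endpoint and inward pieces at the outer endpoint.

While a run is active, its balance points outward and $|z|$ does not decrease. Each inward piece of a run is therefore paired with earlier outward pieces. This proves the first claim. It also shows that all outward pieces of a run are paired when the run ends, which gives kinds 2 and 3.

For kind 1, the algorithm maintains the following invariant: cells to the left of $z$ have nonnegative balance, and cells to the right have nonpositive balance. Indeed, new cells have balance zero, a run moves only at or beyond the edge of the grid, and $z$ crosses a cell exactly when an update would otherwise violate the invariant.

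Consequently, a new amount never has the same sign as the balance that it meets. After the addition, the unpaired part comes either from the old unpaired piece or from the new piece. By induction, a cell holds at most one unpaired piece. ∎

### B.2 Cost of the Paired Pieces

Consider a pair outside the central cell. Let the outward piece have mass $\omega$, gradient $g$ and position $y$. Let the inward piece have $\omega'$, $g'$ and $y'$. Put $\theta=y/y'\in(0,1]$. The amounts cancel, so $\omega'g'=-\theta\omega g$. Then

$$
\begin{aligned}
\text{cost of the pair}
&\le\omega\big[\theta g(y-v)+(1-\theta)(gy+a)\big]+\omega'g'(y'-v)\\
&=\omega(1-\theta)a\\
&\le\omega a\ln(y'/y),
\end{aligned} \tag{5}
$$

where the first step follows from the first two bounds in (3), the second from $\omega'g'=-\theta\omega g$, and the third from $1-\theta\le\ln(1/\theta)$. The size of the gradients does not appear in this bound.

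**Long cells.** A long cell receives mass at most $n+1\le2n$ before it is split. All long cells together have length at most $2\Lambda J$. By (5), their pairs cost at most $4NJa$.

**Other noncentral cells.** By (5), each pair costs at most $\omega a/n$.

**Runs.** Let $A$ be the total length of the roots created by a given run. Its advances increase $\ln|z|$ by $1/n,2/n,4/n,\dots$ until they are clipped, and all but the last are accepted. The last advance is thus at most $A+1/n$. Every pair of the run therefore satisfies

$$
\ln(y'/y)\le2A+1/n .
$$

After $J$ advances the run is at an endpoint of $I$, because $(2^J-1)/n\ge\Lambda$. A pair whose outward piece is at that endpoint has $y'=y$, so its cost is at most zero. The other outward pieces of the run lie in at most $J$ phases and have total mass at most $Jn$.

The values $A$ sum to at most $2\Lambda$ over all runs. The terms $2A$ therefore contribute at most $4NJa$. The terms $1/n$, together with the pairs in cells of length at most $1/n$, contribute at most $Wa/n\le Na$.

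**The central cell.** Here the two positions are $-\rho$ and $\rho$, so $\omega'g'=-\omega g$. By the first bound in (3), a pair costs at most $2\rho G\omega$.

Adding these four cases gives

$$
\text{cost of all paired pieces}\le(8NJ+N)a+2Nn\rho G. \tag{6}
$$

### B.3 Cost of the Unpaired Pieces

**Trial points.** Call a queried position outside the grid a *trial point*. A phase has at most one trial point $y$. It is occupied from the first step of the phase until some step $s$. Either it is withdrawn at step $s$, or $s=N$ and it is accepted. By (4) and $\phi\le2RG$,

$$
w_s\phi(y)\le\rho G+\frac1n\sum_{r=1}^sw_r\phi(y).
$$

Summing over the phases gives

$$
\sum_{\text{withdrawn }y}w_s\phi(y)+\sum_{\text{accepted }y}\phi(y)\le B,\qquad B:=N\rho G+S/n. \tag{7}
$$

**Withdrawals and roots.** By the third bound in (3), the pieces of kind 2 cost at most the first sum in (7).

A root created by accepting $y$ lies between $0$ and $y$. By convexity, $\phi\le a+\phi(y)$ on this root. Its unpaired piece has mass at most $1$, so it costs at most $a+\phi(y)$. There are at most $N$ roots. Withdrawals and roots together therefore cost at most $Na+B$.

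**The central cell.** Its unpaired piece costs at most $a+\rho G$.

**Cells created by splitting.** For a cell $C$ that is split, let $m_C\le M_C$ be the values of $\phi$ at its endpoints. By convexity, the unpaired pieces of its two children cost at most $2M_C$ in total.

The cell $C$ has age at least $n$, and every step counted in that age was made at an endpoint of $C$. A step counts toward at most one cell. Hence

$$
\sum_Cm_C\le S/n .
$$

Let $X_-$ and $X_+$ be the extreme points of the final grid. A nonnegative convex function has total variation at most $\phi(X_-)+\phi(X_+)$ on $[X_-,X_+]$. Applying this to each of the $J$ generations of long cells gives

$$
\sum_C(M_C-m_C)\le J\big(\phi(X_-)+\phi(X_+)\big)\le J(2a+2\rho G+B),
$$

where the second step follows from (7), since each of $X_\pm$ is either $\pm\rho$ or an accepted trial point. All cells created by splitting therefore cost at most

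$$
2S/n+2J(2a+2\rho G+B).
$$

**The final run.** An outward piece at an endpoint of $I$ has nonpositive cost, by the first bound in (3) and $v\in I$. The other outward pieces have total mass at most $Jn$. For them, $\ell_t\le a$ by the second bound in (3). The pieces of kind 3 therefore cost at most $Jna$.

### B.4 Proof of Lemma B.1

Adding (6) and the bounds of Appendix B.3, we obtain

$$
\begin{aligned}
\sum_tw_t\ell_t
&\le(8NJ+2N+Jn+4J+1)\,a+(2J+3)\frac Sn+(2Nn+2NJ+N+4J+1)\,\rho G\\
&\le11NJa+\frac{3J}nS+3NnJ\rho G,
\end{aligned}
$$

where the second step follows from $n,\Lambda\ge2$, $N\ge4$ and $J\ge3$. Dividing by $W\ge Nn/2$ proves the lemma. ∎

## C Convergence of LDBD

### C.1 Main Result

**Theorem C.1** (Formal version of Theorem 4.4 and of the upper bound in Theorem 1.1). *Suppose that Assumption 3.1 holds and that $\lambda:=176\kappa J/n\le1$. After $n^2\Lambda^3$ queries, LDBD returns $\widehat x$ with*

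$$
\mathbb EF(\widehat x)\le52\,J\,dGR\,e^{-\Lambda}+\frac{\mathcal N(\lambda)}{2\kappa}.
$$

*In particular, consider a $\kappa$-separable convex $f$ with exact subgradients, and let $0<\epsilon\le dGR/2$. Then $f(\widehat x)-f^*\le\epsilon$ holds deterministically after*

$$
O\big(\kappa^2\Lambda^3\log^2(\kappa\Lambda)\big)\ \text{ queries},\qquad \Lambda=O\big(\log(d\kappa GR/\epsilon)\big).
$$

*Proof.* Condition on the past at the start of an epoch with anchor $c$. Apply Lemma B.1 to weight $i$, with $\phi(z)=\psi_i(c_i+z)$ and Lipschitz constant $2G$.

The sum over $i$ of the quantities $\ell_t$ is exactly the minimum in (2). The masses are deterministic, so taking expectations gives

$$
\mathbb E\operatorname{avg}F(x_t)\le\frac{\lambda}{8\kappa}\big(\psi(c)+\mathbb E\operatorname{avg}\psi(x_t)\big)+12dJ\rho G .
$$

By $\lambda\le1$ and the definition of $\mathcal N$, we have $\lambda\psi\le2\varphi+\mathcal N(\lambda)$ on $\mathcal X$. Together with $\varphi\le\kappa F$, this gives

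$$
\mathbb E\operatorname{avg}F(x_t)\le\frac{\varphi(c)+\mathcal N(\lambda)}{4\kappa}+\frac14\,\mathbb E\operatorname{avg}F(x_t)+12dJ\rho G .
$$

Rearranging and using convexity of $F$, we get

$$
\mathbb EF(\overline x)\le\frac{\varphi(c)+\mathcal N(\lambda)}{3\kappa}+16dJ\rho G. \tag{8}
$$

The first anchor has $\varphi(0)\le dGR$. Clipping moves each coordinate by at most $\rho$, so the anchor that follows an output $\overline x$ satisfies $\varphi(c)\le\kappa F(\overline x)+d\rho G$. Successive outputs therefore satisfy

$$
\mathbb EF(\overline x_{k+1})\le\frac13\,\mathbb EF(\overline x_k)+\frac{\mathcal N(\lambda)}{3\kappa}+17dJ\rho G .
$$

Starting from (8) for the first epoch and summing the geometric series gives

$$
\mathbb EF(\widehat x)\le3^{-\Lambda}dGR+\frac{\mathcal N(\lambda)}{2\kappa}+\frac{51}2\,dJ\rho G .
$$

Substituting $\rho=2Re^{-\Lambda}$ proves the first claim.

With exact subgradients, $\sigma=0$ and so $\mathcal N(\lambda)=0$. Take $\Lambda$ and $n$ to be sufficiently large constant multiples of $\log(d\kappa GR/\epsilon)$ and $\kappa\log(\kappa\Lambda)$, respectively. This proves the second claim. ∎

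### C.2 Acceleration Without a Proximal Operator

**Corollary C.2** (Formal version of Corollary 5.1). *Let $f=p+\sum_ir_i(x_i)$ on $\mathcal X$. Assume that $p$ is convex and $L$-smooth with $\|\nabla p\|_\infty\le G$, and that each $r_i$ is convex and $G$-Lipschitz. Assume that a minimizer satisfies $\|u\|_2\le R_2$, and that the oracle returns subgradients of $f$ with $\ell_\infty$ norm at most $2G$. Put*

$$
k=\Big\lceil\sqrt{8LR_2^2/\epsilon}\,\Big\rceil,\qquad \Gamma=\ln\big(3+dk(G+LR)R/\epsilon\big).
$$

*Given $L,G,R,R_2$ and $\epsilon$, a deterministic algorithm finds an $\epsilon$-minimizer with $O(k\Gamma^4)$ queries.*

*Proof.* We use the accelerated inexact proximal point method, as in Catalyst [LMH15]. Set $x_0=y_0=0$. Let $x_j$ minimize

$$
f_j(x)=f(x)+\tfrac L2\|x-y_{j-1}\|_2^2
$$

over $\mathcal X$ to within $\delta$, and let $y_j=x_j+\frac{j-1}{j+2}(x_j-x_{j-1})$. Proposition 2 of [SLB11], applied with smooth part zero, gives

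$$
\begin{aligned}
f(x_k)-f^*
&\le\frac{2L}{(k+1)^2}\Big(R_2+2\sum_{j\le k}j\sqrt{2\delta/L}+\Big(2\sum_{j\le k}j^2\delta/L\Big)^{1/2}\Big)^2\\
&\le\frac{4LR_2^2}{k^2}+100k^2\delta .
\end{aligned}
$$

This is at most $\epsilon$ for $\delta=\epsilon/(200k^2)$.

By Lemma A.1 with $h=L\|x\|_2^2$, each $f_j$ is $2$-separable. Since $\|y_{j-1}\|_\infty\le3R$, the entries of its subgradients and the slopes of its functions $\varphi_i$ are at most $2G+8LR$ in absolute value. One subgradient of $f$ gives one of $f_j$. By Theorem C.1, LDBD computes each $x_j$ with $O(\Gamma^4)$ queries. ∎

## D Lower Bound

**Theorem D.1** (Formal version of the lower bound in Theorem 1.1). *Let $m\ge10$ be an integer. Let $\kappa\ge24\sqrt m$, $d\ge8m\ln(10m)$ and $R=\sqrt m$. Consider a randomized algorithm that makes*

$$
Q\le\frac{m}{2\log_2(2m+2)}
$$

*queries for a value and a subgradient. There is a $\kappa$-separable convex $f$, with $\varphi_i(t)=|t-u_i|/d$, on which its output satisfies*

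$$
f(\widehat x)-f^*>\tfrac12\big(f(0)-f^*\big)=\frac1{4\sqrt m}
$$

*with probability at least $7/8$.*

Choosing the largest admissible $m$ gives the bound $\widetilde\Omega(\min\{\kappa^2,d\})$.

*Proof.* Write $\|x\|=\|x\|_1/d$ and $\gamma=1/(2\sqrt m)$. Draw $v_1,\dots,v_m$ independently and uniformly from $\{\pm1\}^d$, and put $u=m^{-1/2}\sum_jv_j\in\mathcal X$. Define

$$
f_0(x)=\max\Big\{\|x\|-3,\ \max_j\frac{-\langle v_j,x\rangle}d\Big\},\qquad
f(x)=\max\Big\{f_0(x),\ \frac{\|x-u\|}\kappa-\gamma\Big\}.
$$

The oracle answers with the value and a fixed choice of subgradient of the first term that attains the maximum.

**The instance is $\kappa$-separable.** Let $\mathcal E$ be the event that $\|u\|\le2$ and that $\langle v_j,u\rangle/d\ge\gamma$ for all $j$.

The variable $\|u\|$ has mean at most $1$ and variance at most $1/d$. By Chebyshev's inequality, it exceeds $2$ with probability at most $1/d$. For each $j$, the sum $\sum_{l\ne j}\langle v_j,v_l\rangle$ consists of $(m-1)d$ independent signs. By Hoeffding's inequality, it is below $-d/2$ with probability at most $e^{-d/(8m)}\le1/(10m)$. Hence $\Pr[\mathcal E]\ge1/2$.

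On $\mathcal E$ we have $f_0(u)\le-\gamma$, so $f^*=f(u)=-\gamma$. Since $f$ is $1$-Lipschitz in the norm $\|\cdot\|$,

$$
\|x-u\|/\kappa\le f(x)-f^*\le\|x-u\| .
$$

**The last term is hidden.** Suppose that $\mathcal E$ holds and $f_0(x)>-\gamma/2$.

- If $\|x\|\le4$, then $\|x-u\|/\kappa\le6/\kappa\le\gamma/2$.
- If $\|x\|>4$, then $\|x-u\|/\kappa\le(\|x\|+2)/6\le\|x\|-3$.

In both cases the last term of $f$ is strictly below $f_0(x)$, so the oracles of $f$ and $f_0$ agree at $x$. In particular, $f(0)=0$.

Count the output as one more query. If the algorithm outputs a point with $f\le-\gamma/2$, then on $f_0$ it must also make a query with $f_0\le-\gamma/2$. Such a query has positive inner product with every $v_j$.

**Such a query is unlikely.** Fix the random choices of the algorithm. Also fix a list of $t\le Q$ of the $m+1$ terms of $f_0$, with repetitions allowed. Simulate the algorithm by answering its first $t$ queries with these terms.

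The next query depends on at most $Q$ of the vectors $v_j$. The remaining vectors are independent and symmetric. The query therefore has positive inner product with all of them with probability at most $2^{Q-m}$.

Every query of the true execution on $f_0$ arises from one such list, and there are at most $2(m+1)^Q$ lists. The probability that $\mathcal E$ holds and the algorithm succeeds is thus at most

$$
2(2m+2)^Q\,2^{-m}\le2^{1-m/2}\le\frac1{16}.
$$

Conditionally on $\mathcal E$, the success probability is at most $1/8$. Some fixed instance in $\mathcal E$ therefore has success probability at most $1/8$. ∎

## References

- [BBT17] H. Bauschke, J. Bolte, M. Teboulle. A descent lemma beyond Lipschitz gradient continuity. *Mathematics of Operations Research*, 2017.
- [BT09] A. Beck, M. Teboulle. A fast iterative shrinkage-thresholding algorithm for linear inverse problems. *SIAM Journal on Imaging Sciences*, 2009.
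- [CB17] A. Cutkosky, K. Boahen. Online learning without prior information. *COLT*, 2017.
- [CLS15] E. Candès, X. Li, M. Soltanolkotabi. Phase retrieval via Wirtinger flow. *IEEE Transactions on Information Theory*, 2015.
- [Cut19] A. Cutkosky. Artificial constraints and hints for unbounded online learning. *COLT*, 2019.
- [DHS11] J. Duchi, E. Hazan, Y. Singer. Adaptive subgradient methods for online learning and stochastic optimization. *JMLR*, 2011.
- [DJ22] D. Davis, L. Jiang. A nearly linearly convergent first-order method for nonsmooth functions with quadratic growth. Preprint, 2022.
- [Fos99] D. Foster. A proof of calibration via Blackwell's approachability theorem. *Games and Economic Behavior*, 1999.
- [GCYU24] W. Gao, Y.-C. Chu, Y. Ye, M. Udell. Gradient methods with online scaling. arXiv:2411.01803.
- [GGGM21] C. Guille-Escuret, M. Girotti, B. Goujaud, I. Mitliagkas. A study of condition numbers for first-order optimization. *AISTATS*, 2021.
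- [Jac88] R. Jacobs. Increased rates of convergence through learning rate adaptation. *Neural Networks*, 1988.
- [JLM+23] A. Jambulapati, J. Li, C. Musco, K. Shiragur, A. Sidford, K. Tian. Structured semidefinite programming for recovering structured preconditioners. arXiv:2310.18265.
- [KPSH23] F. Kunstner, V. S. Portella, M. Schmidt, N. Harvey. Searching for optimal per-coordinate step-sizes with multidimensional backtracking. arXiv:2306.02527.
- [Lan16] G. Lan. Gradient sliding for composite optimization. *Mathematical Programming*, 2016.
- [LFN18] H. Lu, R. Freund, Y. Nesterov. Relatively smooth convex optimization by first-order methods, and applications. *SIAM Journal on Optimization*, 2018.
- [LMH15] H. Lin, J. Mairal, Z. Harchaoui. A universal catalyst for first-order optimization. *NeurIPS*, 2015.
- [NY83] A. Nemirovski, D. Yudin. *Problem Complexity and Method Efficiency in Optimization*. Wiley, 1983.
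- [OP16] F. Orabona, D. Pál. Coin betting and parameter-free online learning. *NeurIPS*, 2016.
- [RB93] M. Riedmiller, H. Braun. A direct adaptive method for faster backpropagation learning: the RPROP algorithm. *ICNN*, 1993.
- [SLB11] M. Schmidt, N. Le Roux, F. Bach. Convergence rates of inexact proximal-gradient methods for convex optimization. *NeurIPS*, 2011.
- [SY23] Z. Song, C. Yang. An automatic learning rate schedule algorithm for achieving faster convergence and steeper descent. arXiv:2310.11291.
- [TPKO26] A. Tyurin, Q. Pham, V. Khrulkov, I. Oseledets. LongTails: automated research in optimization. arXiv:2611.13872.
- [ZCDL16] Y. Zhu, S. Chatterjee, J. Duchi, J. Lafferty. Local minimax complexity of stochastic convex optimization. *NeurIPS*, 2016.
- [ZGYU26] W. Zhang, W. Gao, Y. Ye, M. Udell. Stochastic gradient methods with online scaling. arXiv:2609.11751.
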